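# Sparse-gradient teachers: a sharp limit on the edges that a monotone gradient prior can generate

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse-gradient factor graph of Tree-AMP attaches a separable factor to the discrete gradient of an image. We ask whether some choice of this factor makes the graph generate images with sparse gradients. On a periodic lattice of dimension $d\ge2$ the answer is no for every factor that is a nonincreasing function of the absolute gradient. In any limit of such priors, either all gradients vanish or none does. More precisely, the probability that one gradient is less than $\varepsilon$ times a given nearby one is at most $C\varepsilon^{1-1/d}$, uniformly over the factor and over side lengths that are multiples of a fixed integer. This exponent is optimal. We also determine the normalization of every such prior up to a constant factor per pixel. The Gauss-Bernoulli prior cannot be normalized. With a spike of small width $\sigma$ it has a first-order transition in every dimension $d\ge 2$, and it collapses once the spike weight exceeds an explicit multiple of $\sigma^{1-1/d}$.

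## 1 Introduction

Most models in the theory of high-dimensional inference are Bayesian networks, so it is clear which signals their teacher generates. The Tree-AMP framework of Baker, Aubin, Krzakala and Zdeborová (2020) also allows undirected teachers. Its example of an undirected model (Example 4 and Figure 1(b) there) is the sparse-gradient prior on a signal with $d$ axes,
$$
p(x)\propto \mathcal N(x)\,\mathcal N_\rho(\nabla x),\qquad \mathcal N_\rho=(1-\rho)\delta+\rho\,\mathcal N .
$$
The framework provides an algorithm for the normalization and second moments of such a teacher, and builds its Bayes-optimal predictions on the output. It is also modular, so $\mathcal N_\rho$ can be exchanged for another separable factor.

In this paper we ask what this factor graph is able to generate. Is there a factor for which typical samples are flat in some places and jump in others? On an open chain there is, because the increments can be drawn independently. For $d\ge2$ there are $d$ gradients per pixel, and we show that this redundancy rules out all monotone factors at once. The class contains the Gaussian, total variation, hyper-Laplacian, Cauchy, horseshoe and spike-and-slab factors. Our bounds are uniform over it, so they also cover every way of tuning the factor with the system size. The main result is that the largest attainable probability of a local contrast $1/\varepsilon$ is of order $\varepsilon^{1-1/d}$ on large lattices.

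That a good regularizer can be a poor generative model is an old observation. Lassas and Siltanen (2004) showed that the one-dimensional total variation prior loses its edge-preserving character under mesh refinement. Nikolova (2007) showed that MAP estimates do not follow their own prior. Schmidt, Gao and Roth (2010) examined samples of heavy-tailed gradient priors numerically. Dell'Abate and Budzynski (2026) study other effects of non-separable teachers on Bayes-optimal inference.

The closest rigorous results concern potentials with two scales. Biskup and Kotecký (2007) proved phase coexistence for a mixture of two Gaussian gradient factors in two dimensions, and Buchholz (2021) gave a second proof by planar duality. Van Enter and Shlosman (2002) proved first-order transitions for compact spins with a narrow potential well. The mechanism goes back to the treatment of the large-$q$ Potts model by Kotecký and Shlosman (1982). General or monotone potentials have been studied for the size of height fluctuations (Miłoś and Peled, 2015; Sellke, 2024). We know of no earlier bound on the contrast between gradients that is uniform over potentials. The difficulty is that an arbitrary factor has unboundedly many competing scales, and nothing indicates in advance which one the sample will choose.

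Two of our tools are borrowed. Sorting bonds by scale and integrating along a minimal spanning tree is the power counting of Feynman integrals (Weinberg, 1960; see Panzer, 2023, for the matroid form). The passage from global to local bounds is the chessboard estimate of Fröhlich, Israel, Lieb and Simon (1978). What joins them is a rank inequality with an exact constant, proved in Appendix A.

Section 2 states the results for a general factor. Section 3 treats the Gauss-Bernoulli example and compares it with the Tree-AMP prediction. The longer proofs are in the appendices.

## 2 Monotone gradient priors

### 2.1 Model settings

Fix $d\ge2$ and $L\ge3$. The pixels are the $N=L^d$ sites of the torus $(\mathbb Z/L\mathbb Z)^d$, and $E$ is the set of its $dN$ nearest-neighbor bonds. We write $\nabla_e x$ for the difference of $x$ across the bond $e$, and $e\sim f$ when two distinct bonds share a site.

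A *monotone factor* is a nonincreasing function $g:(0,\infty)\to[0,\infty)$ that is not identically zero. It need not be bounded, continuous or integrable. For $a>0$ the prior is
$$
p(x)=\frac1{Z_N}\,e^{-a\|x\|^2/2}\prod_{e\in E}g(|\nabla_e x|),\tag{1}
$$
and it is called *proper* when $Z_N<\infty$. We also allow $a=0$, in which case $x$ is taken modulo constants. The symbols $\mathbb P$ and $\mathbb E$ refer to a proper prior. Constants $c,C>0$ depend only on $d$ unless stated otherwise, and may change from line to line.

**Remark 1 (The Gaussian factor).** Rescaling $x$ and $g$ reduces any $a>0$ to $a=1$ without changing ratios of gradients. If the prior with $a=0$ is proper, its gradient law is the total variation limit of those with $a\downarrow0$, by monotone convergence. Uniform upper bounds on ratios of gradients therefore need only be proved for $a=1$.

### 2.2 Normalization and total contrast

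We measure how far an image is from having a single local scale by its total log-contrast
$$
V(x)=\sum_{e\sim f}\left|\ln\frac{|\nabla_e x|}{|\nabla_f x|}\right| .
$$

**Proposition 1 (Normalization and contrast).** *For $a=1$, every $L\ge3$ and every monotone factor,*
$$
C^{-N}J\le Z_N\le C^NJ,\qquad J=\int_0^1 s^{N-2}g(s)^{dN}\,ds.\tag{2}
$$
*In particular the prior is proper if and only if $J<\infty$. For every $a\ge0$ and every proper prior with a monotone factor,*
$$
\mathbb E\,e^{cV(x)}\le C^N.\tag{3}
$$

The integral $J$ is the weight of images whose gradients all have one scale $s$. Equation (2) says that images with several scales add only a bounded amount of free entropy per pixel. The upper bound is a Lorentz-space Brascamp-Lieb inequality (see Bez et al., 2017), here with a constant that is only exponential in the number of functions.

**Proposition 2 (All or nothing).**

1. *Take any sequence of proper priors (1) with monotone factors, in which $g$, $a$ and $L$ may all vary. Suppose the gradient fields converge in law, on a fixed torus or locally on $\mathbb Z^d$. In the limit, almost surely either every gradient vanishes or none does.*
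2. *Take a proper prior with a monotone factor and $a=1$. For any matrix $W$ and any data $y$, the posterior for the likelihood $\mathcal N(y\mid Wx,\Delta)$ satisfies*
$$
\frac1N\,\mathbb E[V(x)\mid y]\le C\left(1+\frac{\|y\|^2/N+\|W\|_{\rm op}^2}{\Delta}\right).
$$

By the first part, no approximation of the Dirac spike by monotone factors gives a teacher with sparse gradients. By the second, data of bounded signal-to-noise ratio cannot create a positive density of arbitrarily sharp edges in posterior samples, whichever factor is used.

**Remark 2 (Isotropic factors).** Proposition 1 and Proposition 2(1) also hold for the factor $\prod_v g(\|\nabla x(v)\|)$, where $\nabla x(v)\in\mathbb R^d$ is the vector of forward differences at $v$. This includes the $\ell_{2,1}$ penalty. One replaces $g^{dN}$ by $g^N$ in $J$, and lets $V$ compare the norms $\|\nabla x(v)\|$ at neighboring sites. See Appendix B.3.

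### 2.3 The probability of a sharp edge

Equation (3) bounds the probability of a contrast $1/\varepsilon$ only by $C/\ln(1/\varepsilon)$. The true worst case is a power law, with exponent
$$
\kappa=1-\theta=1-\frac1d+\frac1{dN},\qquad \theta=\frac{N-1}{dN}.
$$

**Proposition 3 (Sharp contrast bound).** *Let $e\ne f$ be two bonds of $\mathbb Z^d$. There are a power of two $\ell$ and a constant $C$, depending only on $d$ and on the relative position of $e$ and $f$, with the following property. For every $L$ divisible by $\ell$, every $a>0$ and every $\varepsilon\in(0,1)$,*
$$
C^{-1}\varepsilon^{\kappa}\ \le\ \sup_g\ \mathbb P\big(|\nabla_e x|\le\varepsilon|\nabla_f x|\big)\ \le\ C\varepsilon^{\kappa},\tag{4}
$$
*where the supremum is over the monotone factors that give a proper prior. The upper bound also holds for $a=0$. For each such factor, the probability that the event in (4) occurs at $k$ given distinct translates of $(e,f)$ is at most $(C\varepsilon^\kappa)^{k/\ell^d}$.*

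Thus $C\varepsilon^{1-1/d}$ is always an upper bound, and it has the right order once $N\ge\ln(1/\varepsilon)$. The last statement shows that, for small $\varepsilon$, sharp contours are exponentially unlikely in their length.

**Origin of the exponent.** Suppose the factor has a spike of width $\varepsilon$ and relative height $w$. Putting one bond in the spike has weight about $w\varepsilon$. Putting all bonds in it has weight about $w^{dN}\varepsilon^{N-1}$, since $dN$ rewards are collected for only $N-1$ constraints. The image stays rough only while $w\lesssim\varepsilon^{-\theta}$, and then $w\varepsilon\lesssim\varepsilon^{\kappa}$. Proposition 3 says that no arrangement of further scales can do better.

**Remark 3 (Monotonicity is needed).** Take $g=\mathbf 1_{(0,\sigma]}+\mathbf 1_{[1-\sigma,1+\sigma]}$ and let $\sigma\to0$ at fixed $L$. The gradient field converges to that of an integer height function with increments in $\{0,\pm1\}$. Flat bonds and jumps then coexist with positive probability.

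## 3 Example: the Gauss-Bernoulli factor

### 3.1 Collapse and first-order transition

Give the spike a width $\sigma<1$ by setting
$$
g=(1-\rho)\,\mathcal N(\cdot\mid0,\sigma^2)+\rho\,\mathcal N(\cdot\mid 0,1),\qquad 0<\rho<1.\tag{5}
$$
Expanding the product in (1) defines a random set $S\subseteq E$, the bonds assigned to the spike. Let $\lambda(k)=\sum_{i=1}^d2(1-\cos k_i)$.

**Proposition 4 (Gauss-Bernoulli prior).**

1. *Fix $L$, $\rho$ and $a=1$, and let $\sigma\to0$. Then $Z_N$ diverges like $\sigma^{-(d-1)N-1}$, and the prior converges to a random constant image. So does the posterior, for any bounded, continuous, positive likelihood.*
2. *Let $a\in[0,1]$ and $\sigma<\sigma_0(d)$. There is $\rho_c\in(0,1)$ such that, as $L\to\infty$ through even values,*
$$
\limsup\mathbb P(e\in S)\le C\sigma^c\ \ \text{ if }\rho>\rho_c,\qquad
\liminf\mathbb P(e\in S)\ge1-C\sigma^c\ \ \text{ if }\rho<\rho_c .
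$$
*As $\sigma\to0$,*
$$
1-\rho_c=(1+o(1))\;\sigma^{1-1/d}\exp\left(-\frac1{2d}\int_{[-\pi,\pi]^d}\ln\Big(1+\frac a{\lambda(k)}\Big)\frac{dk}{(2\pi)^d}\right).\tag{6}
$$

**Prior work.** For $d=2$ and $a=0$, the second part recovers the transition of Biskup and Kotecký (2007), and (6) agrees with the self-dual point of that model (Buchholz, 2021). Our proof follows their chessboard strategy. The rank inequality replaces their computation of a determinant for each periodic pattern, and this is what makes the argument work in every dimension.

### 3.2 Tree-AMP second moments

Consider Algorithm 3 of Baker et al. (2020) with $a=1$ and the Dirac spike. Let $b$ and $b'$ be the precisions that the variable $\nabla x$ sends to the gradient factor and to $\mathcal N_\rho$. Let $\lambda_1,\dots,\lambda_N\in[0,4d]$ be the eigenvalues of $\nabla^\intercal\nabla$. The fixed points are the solutions of
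$$
\tau=\frac1{b+b'}=\frac1{dN}\sum_{i}\frac{\lambda_i}{1+b\lambda_i}=\frac{\tilde\rho}{1+b'},\qquad
\frac1{\tilde\rho}=1+\frac{1-\rho}{\rho}\sqrt{1+b'},\tag{7}
$$
with $\tau>0$, $b'>-1$ and $1+b\lambda_i>0$ for all $i$. The predicted fraction of zero gradients is $1-\tilde\rho$.

**Proposition 5 (Fixed points).** *If $\rho\le1-1/d$, then (7) has no solution. If $0<(1-\rho)/\rho\le(4d+1)^{-3/2}$, it has a solution with $0<1-\tilde\rho<1/(4d+1)$.*

*Proof.* Any solution has $b\tau<1/d$, so $b'\tau>1-1/d$. Hence $b'>0$ and $1-1/d<b'\tau<\tilde\rho<\rho$.

For the second claim take $b\in[1,2]$, and define $\tau$ and $b'$ by the first two equalities in (7). Since $\sum_i\lambda_i=2dN$, we have $\tau\ge2/(1+8d)$, and so $1<1+b'<4d+1$. The remaining equation reads $b=1+\frac{1-\rho}\rho(1+b')^{3/2}$. Its right side is continuous in $b$ with values in $[1,2]$, so a solution exists. The bound on $1-\tilde\rho$ follows from (7). ∎

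For sparse images the algorithm therefore has no fixed point. For dense images it has one that predicts a small fraction of zero gradients, whereas by Proposition 4(1) the true fraction is one.

## 4 Discussion

**Teachers and students.** The results do not say that gradient factors are poor regularizers. They say that for $d\ge2$ a signal with sparse gradients is never matched to this factor graph with a monotone factor. Its reconstruction is a mismatched problem, and Bayes-optimal predictions do not describe it. A matched teacher needs something we have excluded, such as quantized jumps, a factor that couples many gradients, or a non-redundant operator.

**Limitations.** The constants are far from optimal. Propositions 1 and 2 hold for every side length, but our proof of the sharp exponent uses reflection positivity and needs $\ell$ to divide $L$. We have not obtained sharp exponents for isotropic factors or for posteriors.

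**Other operators.** The proof of Proposition 1 uses the lattice mainly through the rank function of its bonds. It would be interesting to know which redundant filter banks satisfy a similar rank inequality, and with which exponent.

## Appendix A. The rank inequality

For $S\subseteq E$, let $\operatorname{rk}S$ be $N$ minus the number of components of the graph formed by all sites and the bonds in $S$. Define
$$
\Phi(S)=\operatorname{rk}S-\theta|S|,
$$
so that $\Phi(\emptyset)=\Phi(E)=0$.

A *marking of range $R$* is a list of bonds $e_1,\dots,e_n$, with $n\ge0$, and of endpoints $u_i\in e_i$ at mutual distance greater than $16d^4+2R$. Call $i$ *exposed* in $S$ if

- $e_i\in S$, and
- there are $2d$ bond-disjoint paths of length at most $R$ starting at $u_i$, each of which contains a bond outside $S$.

Let $m(S)$ be the number of exposed indices. Let $\partial S$ be the set of pairs $e\sim f$ of unmarked bonds with $e\in S$ and $f\notin S$.

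**Lemma A.** *There is $c=c(d)>0$ such that, for all $S\subseteq E$,*
$$
\Phi(S)\ge\kappa\,m(S)+c\,|\partial S|.\tag{8}
$$
*This holds for every marking if $L>16d^4$, and for the empty marking if $L\ge3$.*

*Proof.* Suppose first that $L>16d^4$. We use the edge-isoperimetric inequality of Bollobás and Leader (1991) in the following form: a set $A$ of at most $N/2$ sites of the grid, and hence of the torus, has at least $|A|^{1-1/d}$ boundary bonds.

For a component $K$ of $S$, let $S_K$ be its set of bonds and let $m_K$ be the number of exposed $i$ with $u_i\in K$. Put
$$
D_K=2d|K|-2|S_K|,\qquad \phi_K=\tfrac12D_K-d+\frac{|S_K|}N .
$$
Summing over components gives $d\,\Phi(S)=\sum_K\phi_K$.

The number $D_K$ counts the pairs $(v,f)$ with $v\in K$, $v\in f$ and $f\notin S$. This has three consequences.

- $D_K$ is at least the number of boundary bonds of $K$.
- At most $2dD_K$ pairs of $\partial S$ have their $S$-bond in $K$.
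- $D_K\ge2d\,m_K$. Indeed, if $i$ is exposed and $u_i\in K$, then on each of the $2d$ paths the first bond outside $S$ starts at a site of $K$. The resulting pairs $(v,f)$ are distinct, also for different $i$.

An isolated site has $\phi_K=0$ and contributes nothing to the right side of (8). A component consisting of one marked bond has $\phi_K=d-1+1/N=d\kappa\ge d\kappa\,m_K$ and contributes nothing to $\partial S$. We claim that every other component satisfies
$$
\phi_K\ge d\kappa\,m_K+\frac{D_K}{8d^2}.\tag{9}
$$
Summing over $K$ then gives (8) with $c=1/(16d^4)$.

*One unmarked bond.* Here $m_K=0$, $D_K=4d-2$ and $\phi_K\ge1$, so (9) holds.

*Small components: $3\le|K|\le N/2$ and $D_K<4d^2$.* Isoperimetry gives $|K|<16d^4$. So $m_K\le1$, and $K$ contains no whole coordinate line. Every coordinate line that meets $K$ therefore carries at least two boundary bonds.

If $K$ lies in one coordinate line, it meets $1+(d-1)|K|\ge2d$ lines. Otherwise it meets at least two lines in each direction. In both cases $D_K\ge4d$. Hence $\phi_K\ge d\ge d\kappa+\frac12$, which gives (9).

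*Large components: $D_K\ge4d^2$ or $|K|>N/2$.* We first show that
$$
\phi_K\ge\frac{D_K}2-\frac{D_K}{4d}.\tag{10}
$$
This is immediate if $D_K\ge4d^2$. If $|K|>N/2$, let $A$ be the complement of $K$. Isoperimetry gives $|A|\le L|A|^{1-1/d}\le LD_K$. Since $|S_K|=d|K|-D_K/2$,
$$
\phi_K=\frac{D_K}2-\frac{D_K}{2N}-\frac{d|A|}N\ge\frac{D_K}2-D_K\Big(\frac1{2N}+\frac d{L^{d-1}}\Big),
$$
and (10) follows from $L>16d^4$. Now $d\kappa\,m_K\le\kappa D_K/2$ and $\theta\ge3/(4d)$, so
$$
\phi_K-d\kappa\,m_K\ge\frac{D_K}2\Big(\theta-\frac1{2d}\Big)\ge\frac{D_K}{8d}.
$$
This proves (9).

It remains to treat the empty marking for the finitely many $L\le16d^4$. It suffices to show that $\Phi(S)>0$ for $S\ne\emptyset,E$. By symmetry a uniform spanning tree $T$ contains each bond with probability $\theta$. So $\Phi(S)$ is the mean of the nonnegative quantity $\operatorname{rk}S-|T\cap S|$.

The torus is 2-connected, so some cycle contains a bond $e\in S$ and a bond $f\notin S$. Take a spanning tree that contains this cycle except for $e$. Exchanging $f$ for $e$ increases $|T\cap S|$, so this tree has $|T\cap S|<\operatorname{rk}S$. ∎

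## Appendix B. Proof of Propositions 1 and 2

### B.1 Decomposition into scales

Take $a=1$ and put
$$
H=\sum_{k\le0}2^{k(N-1)}g(2^k)^{dN}.
$$
Monotonicity of $g$ on each dyadic interval gives $H/(2N)\le J\le2^NH$.

**Lower bound on $Z_N$.** Fix two sites $o\ne o'$. For $k\le0$ consider the images with
$$
|x_o|\le1,\qquad |x_v-x_o|\le2^{k-1}\ \text{ for all }v,\qquad |x_{o'}-x_o|>2^{k-2}.
$$
These sets are disjoint, and the $k$-th has volume $2^{k(N-1)}$. On it $\|x\|^2\le9N/4$ and every gradient is at most $2^k$. Hence
$$
Z_N\ge e^{-9N/8}H.\tag{11}
$$

**Weight of one cell.** For $j\in\mathbb Z^E$ let $\mathcal X_j$ be the set of images with $2^{j_e-1}<|\nabla_ex|\le2^{j_e}$ for all $e$. These cells partition $\mathbb R^N$ up to a null set. For $t\in\mathbb Z$ put $S_t=\{e:j_e\le t\}$. Define
$$
\tilde g(s)=g(s)e^{-s^2/(16d)},\qquad h(k)=2^{k(N-1)}\tilde g(2^{k-1})^{dN}.
$$
Since $\sum_e(\nabla_ex)^2\le4d\|x\|^2$, the unnormalized density is at most $e^{-x_o^2/4}\prod_e\tilde g(2^{j_e-1})$ on $\mathcal X_j$.

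Let $T$ be a spanning tree obtained by adding bonds greedily in increasing order of $j_e$. Then $|T\cap S_t|=\operatorname{rk}S_t$ for every $t$. The change of variables from $x$ to $(x_o,(\nabla_ex)_{e\in T})$ has Jacobian one. So the weight of $\mathcal X_j$ is at most
$$
C^N\prod_{e\in T}2^{j_e}\prod_{e\in E}\tilde g(2^{j_e-1})
=C^N\,2^{\sum_{e\in T}j_e-\theta\sum_{e\in E}j_e}\prod_{e\in E}h(j_e)^{1/(dN)} .
$$
For $t_0$ large, $j_e=t_0-\sum_{t<t_0}\mathbf 1\{e\in S_t\}$. As $|T|=\theta|E|$, the exponent of 2 equals $-\sum_t\Phi(S_t)$. The inequality between geometric and arithmetic means now gives
$$
\int_{\mathcal X_j}e^{-\|x\|^2/2}\prod_eg(|\nabla_ex|)\,dx\ \le\ C^N\,2^{-\sum_t\Phi(S_t)}\ \frac1{dN}\sum_{e\in E}h(j_e).\tag{12}
$$

**Summation over cells.** Let $\mathcal T$ be any tree with vertex set $E$, and attach a function $\psi_{ef}\ge0$ on $\mathbb Z$ to each of its links. Rooting $\mathcal T$ at the bond that carries $h$ and summing from the leaves gives
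$$
\sum_{j\in\mathbb Z^E}\Big(\frac1{dN}\sum_eh(j_e)\Big)\prod_{(e,f)\in\mathcal T}\psi_{ef}(j_f-j_e)
=\sum_kh(k)\prod_{(e,f)\in\mathcal T}\sum_k\psi_{ef}(k).\tag{13}
$$
The terms $k\le1$ of $\sum_kh(k)$ add up to at most $2^NH$. The terms $k\ge2$ add up to at most
$$
g(1)^{dN}\sum_{k\ge2}\big(2^ke^{-4^{k-1}/16}\big)^N\le C^NH.
$$
Together with (11), this gives
$$
\sum_kh(k)\le C^NH\le C^NZ_N.\tag{14}
$$

### B.2 Conclusion of the proofs

**Proposition 1.** Summing Lemma A over $t$, with the empty marking, gives
$$
\sum_t\Phi(S_t)\ge c\sum_{e\sim f}|j_e-j_f| .
$$
On $\mathcal X_j$ we also have $V(x)\le\ln2\,\sum_{e\sim f}(|j_e-j_f|+1)$. Multiplying the integrand in (12) by $e^{cV/2}$ therefore leaves a factor $2^{-(c/2)\sum_{e\sim f}|j_e-j_f|}$, at the cost of a larger $C$.

Keep only the links of one spanning tree $\mathcal T$ of the relation $\sim$, and apply (13) and (14). We obtain
$$
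\int e^{cV(x)/2}e^{-\|x\|^2/2}\prod_eg(|\nabla_ex|)\,dx\le C^NH .
$$
With (11) this proves (2) and (3) for $a=1$. Remark 1 and Fatou's lemma give (3) for all $a\ge0$. ∎

**Proposition 2.** By (3) and Jensen's inequality, $\mathbb EV\le CN$. Each pair $e\sim f$ has $N$ distinct translates, so
$$
\mathbb P(|\nabla_ex|<\varepsilon|\nabla_fx|)\le \frac{C}{\ln(1/\varepsilon)}.
$$
The event is open, so the bound passes to limits in law. Letting $\varepsilon\to0$ shows that in the limit, almost surely, no zero gradient is adjacent to a nonzero one. This is the first part.

For the second part we need $\mathbb E\|x\|^2\le N$. For $t>1$, monotonicity gives $\prod_e g(t|\nabla_ex|)\le\prod_e g(|\nabla_ex|)$. Integrating against $e^{-\|x\|^2/2}$ and changing variables yields
$$
t^{-N}\,\mathbb E\,e^{(1-t^{-2})\|x\|^2/2}\le1.
$$
Jensen's inequality and $t\downarrow1$ give the claim.

The prior is centered and $e^{-\|y-Wx\|^2/2\Delta}\le1$. Therefore
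$$
\mathrm{KL}[p(\cdot\mid y)\,\|\,p]\le-\ln\mathbb E\,e^{-\|y-Wx\|^2/2\Delta}\le\frac{\|y\|^2+N\|W\|_{\rm op}^2}{2\Delta}.
$$
The entropy inequality $c\,\mathbb E[V\mid y]\le\mathrm{KL}[p(\cdot\mid y)\,\|\,p]+\ln\mathbb Ee^{cV}$ completes the proof. ∎

### B.3 Isotropic factors

Define the cells by the dyadic scale of $\|\nabla x(v)\|$, and assign this scale to each of the $d$ forward bonds at $v$. A cell is still contained in $\{|\nabla_ex|\le2^{j_e}\text{ for all }e\}$, so (12) holds with $\tilde g^{1/d}$ in place of $\tilde g$. In the proof of (11), divide the bounds on $|x_v-x_o|$ by $\sqrt d$. Neighboring sites own adjacent bonds, so $V$ is again controlled by $\sum_{e\sim f}|j_e-j_f|$. The rest of the argument is unchanged.

## Appendix C. Proof of Proposition 3

### C.1 The chessboard estimate

We use the following result (Fröhlich et al., 1978; see Biskup, 2009). Let $2B$ divide $L$, and tile the torus by $n=N/B^d$ translates of the block $[0,B]^d$. For an event $A$ that depends only on this block, let $\vartheta_iA$ be its copy in block $i$, obtained by successive reflections in block faces. If the measure is reflection positive for these reflections, then for every set $I$ of blocks and all such events $A_i$,
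$$
\mathbb P\Big(\bigcap_{i\in I}\vartheta_iA_i\Big)\le\prod_{i\in I}\mathbb P\Big(\bigcap_{i'=1}^n\vartheta_{i'}A_i\Big)^{1/n}.\tag{15}
$$
The prior (1) is reflection positive. Indeed, given the variables on the two hyperplanes of sites fixed by a reflection, the two halves of the torus are independent and have mirror-image laws. The same holds when the bonds carry the labels of Section 3.1.

### C.2 Upper bound

Take $a=1$, and let $u$ be an endpoint of $e$. A finite set of bonds separating two sites of $\mathbb Z^d$ contains the boundary of a finite nonempty set, so it has at least $2d$ elements. By Menger's theorem we can fix, for each endpoint $v\ne u$ of $f$, a family of $2d$ bond-disjoint paths from $u$ to $v$. Let $R$ bound their lengths.

Choose a power of two $B>16d^4+2R$ and put $\ell=2B$. Translate so that $u$ is the center of $[0,B]^d$, and let
$$
A=\{|\nabla_ex|\le\varepsilon|\nabla_fx|\}.
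$$
The reflected copies $(e_i,u_i)$ form a marking of range $R$. The copies $f_i$ of $f$ are unmarked.

Suppose that the cell $\mathcal X_j$ contains an image $x\in\bigcap_i\vartheta_iA$. Then for every $i$,
$$
j_{f_i}-j_{e_i}>\log_2(1/\varepsilon)-1.\tag{16}
$$
Some endpoint $v\ne u_i$ of $f_i$ satisfies $|x_v-x_{u_i}|\ge|\nabla_{f_i}x|/2$. Each of the $2d$ paths from $u_i$ to $v$ therefore contains a bond whose gradient exceeds $2^{j_{f_i}}/(4R)$ in absolute value.

Let $k_0=\lceil\log_24R\rceil$. It follows that $i$ is exposed in $S_t$ whenever $j_{e_i}\le t\le j_{f_i}-k_0$. Summing Lemma A over $t$ gives
$$
\sum_t\Phi(S_t)\ge\kappa\sum_{i=1}^n(j_{f_i}-j_{e_i}-k_0)+c\sum_{\substack{e'\sim f'\\ \text{unmarked}}}|j_{e'}-j_{f'}|.\tag{17}
$$

Each marked bond can be bypassed along a plaquette of unmarked bonds, so the unmarked bonds are connected under $\sim$. Take a spanning tree of this relation on the unmarked bonds, and attach each $e_i$ to $f_i$. Call the resulting tree $\mathcal T$.

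Insert (17) in (12) and sum with (13). Each link between unmarked bonds contributes at most $C$. By (16), each link $(e_i,f_i)$ contributes at most
$$
\sum_{k>\log_2(1/\varepsilon)-1}2^{-\kappa(k-k_0)}\le C\varepsilon^\kappa .
$$
Using (14) we obtain
$$
\mathbb P\Big(\bigcap_{i=1}^n\vartheta_iA\Big)\le C^N\varepsilon^{\kappa n},
$$
where $C$ now also depends on $R$. By (15), $\mathbb P(A)\le C^{B^d}\varepsilon^\kappa$.

Among any $k$ distinct translates of $(e,f)$, at least $k/\ell^d$ are congruent modulo $\ell\mathbb Z^d$. After a common translation, the corresponding events have the form $\vartheta_iA$ for distinct $i$. So (15) also gives the last assertion of the proposition. Remark 1 extends both bounds to all $a\ge0$.

### C.3 Lower bound

By scaling, take $a=1$. Let $g=1+w\mathbf 1_{(0,\varepsilon]}$, and write $Z(w)$ for the normalization. Expanding the product defines a joint law of $(x,S)$ with weight
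$$
e^{-\|x\|^2/2}\,w^{|S|}\prod_{e'\in S}\mathbf 1\{|\nabla_{e'}x|\le\varepsilon\}.
$$

For $w_1=\varepsilon^{-\theta}$ we have $J\le2^{dN}+1$, so $Z(w_1)\le C^N$ by (2). Take $w=c_0w_1$ with $c_0<1$. Since $Z(w)\ge Z(0)\ge1$, Jensen's inequality gives
$$
c_0^{-\mathbb E|S|}\le\mathbb E\,c_0^{-|S|}=\frac{Z(w_1)}{Z(w)}\le C^N .
$$
All bonds are equivalent under the symmetries of the torus. For $c_0=c_0(d)$ small enough, each bond therefore belongs to $S$ with probability at most $1/(16d)$.

Let $O$ be the event that no bond touching an endpoint of $e$ or $f$ belongs to $S$. There are at most $8d$ such bonds, so $\mathbb P(O)\ge1/2$. Given $O$, the values of $x$ at these endpoints are independent standard Gaussians. Hence the event
$$
O'=O\cap\{|\nabla_ex|\le\varepsilon,\ |\nabla_fx|\ge1\}
$$
has probability at least $c\varepsilon$.

On $O'$, adding $e$ to $S$ is an injective map that leaves $x$ unchanged and multiplies the weight by $w$. Therefore
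$$
\mathbb P(|\nabla_ex|\le\varepsilon|\nabla_fx|)\ge w\,\mathbb P(O')\ge c\,c_0\,\varepsilon^{1-\theta}.\qquad∎
$$

## Appendix D. Proof of Proposition 4

### D.1 Law of the spike set

Put $w=(1-\rho)/(\rho\sigma)$. Let $\mathsf L_S$ be the Laplacian with conductance $\sigma^{-2}$ on $S$ and $1$ elsewhere, and let $\det'$ denote the determinant on mean-zero images. Gaussian integration shows that $\mathbb P(S)$ is proportional to
$$
Q_S=w^{|S|}\det{}'(a+\mathsf L_S)^{-1/2}.
$$
Some spanning tree has $\operatorname{rk}S$ bonds in $S$, so the matrix-tree theorem gives $\det'(a+\mathsf L_S)\ge\sigma^{-2\operatorname{rk}S}$. The eigenvalues of $\mathsf L_\emptyset$ are at most $4d$. For $a\in[0,1]$ we thus have
$$
Q_S\le w^{|S|}\sigma^{\operatorname{rk}S},\qquad Q_\emptyset\ge C^{-N},\qquad Q_E\ge C^{-N}w^{dN}\sigma^{N-1}.\tag{18}
$$

At fixed $N$ and $\rho$, (18) gives $Q_S=O(\sigma^{\operatorname{rk}S-|S|})$, and this order is attained for $S=E$. Every bond lies on a cycle, so $|S|-\operatorname{rk}S$ is maximal only at $S=E$, where it equals $(d-1)N+1$. This gives the order of $Z_N$ and shows that $\mathbb P(S=E)\to1$.

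Given $S=E$, the gradients are of order $\sigma$ and the mean of $x$ has law $\mathcal N(0,1/N)$. So the prior converges to a random constant image. Weak convergence is preserved under reweighting by a bounded, continuous, positive function, which proves the first part.

For the second part, let $s=|S|/(dN)$ and bound the total weight below by $Q_\emptyset^{1-s}Q_E^{s}$. Then (18) and Lemma A give, for every $\rho$,
$$
\mathbb P(S)\le C^N\sigma^{\Phi(S)}\le C^N\sigma^{c|\partial S|}.\tag{19}
$$

### D.2 Peierls argument

Let $L$ be even and use (15) with $B=1$. For $a=0$ it holds by letting $a\downarrow0$.

Call a unit cube *mixed* if some but not all of its bonds are in $S$. Reflecting one mixed pattern over the torus determines a set $S$ with $|\partial S|\ge N/2^d$. Apply (15) and (19), and sum over patterns. This shows that any $k$ given cubes are all mixed with probability at most $\delta^k$, where $\delta=C\sigma^c$.

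Consider two cubes whose positions differ in one coordinate. Take a coordinate plane of cubes containing both, and cut it into an $L\times L$ square in which the shorter segment joining them is centered. Suppose that the two cubes are unmixed, one with all its bonds in $S$ and the other with none.

Unmixed cubes with a common face have the same label, so mixed cubes separate the two. By planar duality, some $*$-connected set of mixed cubes meets the segment and either surrounds one of the two cubes or reaches the side of the square. Hence, for some $k\ge1$, a self-avoiding $*$-path of $k$ mixed cubes starts on the segment within distance $Ck$ of one of its ends. For small $\sigma$ this has probability at most $\sum_kCk\,8^k\delta^k\le C\delta$.

Changing one coordinate at a time, we conclude that for all bonds $e$ and $f$,
$$
\mathbb P(e\in S,\ f\notin S)\le C\delta.\tag{20}
$$

### D.3 The jump and its location

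The functions $(dN)^{-1}\ln\sum_SQ_S$ are convex in $\eta=\ln w$, and they converge to a limit $F(\eta)$:

- For $a>0$, deleting a bond changes $\ln\det(a+\mathsf L_S)$ by a bounded amount, so convergence follows by cutting the torus into large boxes.
- For $a=0$, use $\mathsf L_S\succeq\mathsf L_\emptyset$ to get
$$
0\le\ln\det{}'(a'+\mathsf L_S)-\ln\det{}'\mathsf L_S\le\sum_{\lambda_i\ne0}\ln(1+a'/\lambda_i).
$$
Divided by $N$, the right side vanishes as $L\to\infty$ and then $a'\downarrow0$.

At points where $F$ is differentiable, $|S|/(dN)$ converges in probability to $F'(\eta)$. Averaging (20) over $e$ and $f$ gives $F'(1-F')\le C\delta$ at these points.

Since $F(\eta)-\max(0,\eta)$ is bounded, $F'$ increases from $0$ to $1$. For small $\sigma$ it must therefore jump, at a single point $\eta_c$, from at most $2C\delta$ to at least $1-2C\delta$. At every $\eta$, the limit points of $\mathbb P(e\in S)$ lie between the one-sided derivatives of $F$. As $\eta$ is a decreasing function of $\rho$, this defines $\rho_c$ and proves the two inequalities.

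To locate $\eta_c$, define
$$
\Lambda(\eta)=\lim_{L\to\infty}\Big(\frac{Q_E}{Q_\emptyset}\Big)^{1/N}
=w^d\sigma\exp\left(\frac12\int\ln\frac{a+\lambda(k)}{a\sigma^2+\lambda(k)}\,\frac{dk}{(2\pi)^d}\right).
$$
By (15), the probability that all bonds of a cube are in $S$ is at most $(Q_E/Q_\emptyset)^{1/N}$. For $\eta>\eta_c$ this probability is asymptotically at least $1-C\delta$, so $\Lambda(\eta)\ge1-C\delta$. In the same way $1/\Lambda(\eta)\ge1-C\delta$ for $\eta<\eta_c$.

By continuity, $\Lambda(\eta_c)=1+O(\delta)$. Solving for $(1-\rho_c)/\rho_c=\sigma w$ and letting $\sigma\to0$ gives (6). ∎

## References

- A. Baker, B. Aubin, F. Krzakala and L. Zdeborová. Tree-AMP: Compositional inference with tree approximate message passing. arXiv:2004.01571, 2020.
- N. Bez, S. Lee, S. Nakamura and Y. Sawano. Sharpness of the Brascamp-Lieb inequality in Lorentz spaces. *Electron. Res. Announc. Math. Sci.* 24, 2017.
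- M. Biskup. Reflection positivity and phase transitions in lattice spin models. In *Methods of Contemporary Mathematical Statistical Physics*, Lecture Notes in Math. 1970, 2009.
- M. Biskup and R. Kotecký. Phase coexistence of gradient Gibbs states. *Probab. Theory Related Fields* 139, 2007.
- B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica* 11, 1991.
- S. Buchholz. Phase transitions for a class of gradient fields. *Probab. Theory Related Fields* 179, 2021.
- A. V. Dell'Abate and L. Budzynski. Bayesian inference with structured signal: static replica symmetry breaking on the Nishimori line in the planted spin glass. arXiv:2608.02373, 2026.
- A. C. D. van Enter and S. B. Shlosman. First-order transitions for $n$-vector models in two and more dimensions: rigorous proof. *Phys. Rev. Lett.* 89, 2002.
- J. Fröhlich, R. Israel, E. H. Lieb and B. Simon. Phase transitions and reflection positivity I. *Comm. Math. Phys.* 62, 1978.
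- R. Kotecký and S. B. Shlosman. First-order phase transitions in large entropy lattice models. *Comm. Math. Phys.* 83, 1982.
- M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20, 2004.
- P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.* 340, 2015.
- M. Nikolova. Model distortions in Bayesian MAP reconstruction. *Inverse Probl. Imaging* 1, 2007.
- E. Panzer. Hepp's bound for Feynman graphs and matroids. *Ann. Inst. Henri Poincaré D* 10, 2023.
- U. Schmidt, Q. Gao and S. Roth. A generative perspective on MRFs in low-level vision. *CVPR*, 2010.
- M. Sellke. Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv preprint, 2024.
- S. Weinberg. High-energy behavior in quantum field theory. *Phys. Rev.* 118, 1960.
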